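# How Many Periods Replace the Weight Matrix? Space Time Autoregressions with Unknown Spatial Weights

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Wang and Andrews (2019) add time to a spatial autoregression with a neural network component. Their PSTAR-ANN($p$) model is

$$Y_t=\sum_{l=0}^p\phi_lWY_{t-l}+X_t\beta+\boldsymbol F(X_t\boldsymbol\gamma')\lambda+\boldsymbol\varepsilon_t ,$$

and they obtain a $\sqrt{nT}$ normal limit for the maximum likelihood estimator as $n,T\to\infty$. As has been usual since Cliff and Ord (1973), they take $W$ as known, and each of the eight queen neighbors receives weight $1/8$. A map shows which regions are neighbors, but it does not show how much each one matters, and wrong weights can make the usual estimators inconsistent (Section 6). Nor can the weights be estimated from data like their election example, which has thousands of counties and very few dates.

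Work on unknown weights has mainly taken three routes.

- **Long panels.** Lam and Souza (2020) and de Paula, Rasul and Souza (2025) recover $W$, including its zero pattern, as $T\to\infty$. Blume et al. (2015) show that known zeros identify the coefficients once the whole reduced form is known.
- **A model for the weights.** Pinkse, Slade and Brett (2002) and Gupta, Qu and Zhang (2026) make them a smooth function of an observed distance. Niu and Xu (2026) build instruments under exclusion and information-equivalence assumptions.
- **Replication.** Lewbel, Qu and Tang (2023) use many separate networks.

For fixed $T$ and an unknown network, Boot and Juodis (2026) test whether spillovers are absent. We know of no earlier consistent estimator of their size for fixed $T$, fixed covariates and arbitrary weights.

The weights are incidental parameters in the sense of Neyman and Scott (1948), and they multiply regressors that are both simultaneous and lagged. The projection of Chamberlain (1992) removes unit-specific slopes only on strictly exogenous regressors. Under unrestricted feedback, identification can fail (Chamberlain, 2022; see also Bonhomme, Dano and Graham, 2025).

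In this paper we show that a bounded number of periods makes knowledge of the weights unnecessary. Let every site have $d$ known candidate neighbors, and define $T_0$ as follows.

| Case | Model and errors | $T_0$ |
|---|---|---|
| A | $p=0$, errors independent over time | $d$ |
| B | any $p$, stationary Gaussian errors | $2d$ |
| C | any $p$, stationary errors of unknown law | $d+2^{d-1}$ |

We prove three results.

1. If $T\ge T_0$, all autoregressive and network parameters can be estimated at the rate $\sqrt{nT}$, with a normal limit and a consistent covariance estimator (Theorems 1, 4 and 5). The weights may differ at every site and may depend on the covariates in any way. The errors may be spatially correlated, and in cases B and C they may be serially correlated and contain site effects. These two cases also use a bounded number of presample covariates.
2. In case A the threshold is exact. There are designs on which $d$ periods give root-$n$ estimation, while $d-1$ periods do not even identify $\phi_0$ (Theorem 2).
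3. In cases B and C, $T_0$ is exactly the shortest panel on which the weights can be differenced out of the equation of one site (Theorem 3). In this sense, giving up normality raises the required length from linear to exponential in $d$.

Our estimator applies time differences to determinants. That a determinant with independent rows is unbiased is classical, and Kong (2020) used this fact in peer prediction. Differencing against stationary measurement error goes back to Griliches and Hausman (1986). The search for moment conditions free of incidental parameters follows Bonhomme (2012).

## 2 PSTAR-ANN($p$) Model with Unknown Weights

Sites are points of $\mathbb Z^2$. Fix an ordered set $\mathcal N\subset\mathbb Z^2\setminus\{0\}$ with $d\ge2$ elements, and write $\mathcal N_s=s+\mathcal N=\{j_1,\dots,j_d\}$. A *weight matrix* is any $W=(w_{sj})$ with

$$w_{sj}\ge0,\qquad w_{sj}=0\ \ (j\notin\mathcal N_s),\qquad \sum_jw_{sj}=1 .$$

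Zero weights are allowed, so $\mathcal N_s$ only has to contain the true neighbors. With $L$ the backshift operator and $\phi(L)=\sum_{l=0}^p\phi_lL^l$, the model is

$$y_{s,t}=\phi(L)\sum_jw_{sj}y_{j,t}+g_\theta(x_{s,t})+\varepsilon_{s,t},\qquad g_\theta(x)=x'\beta+\sum_{k=1}^h\lambda_kF(x'\gamma_k).\tag{1}$$

Here $F$ is the logistic function and $\theta=(\phi,\beta,\lambda,\gamma)$. The true value is $\theta^*$, with corresponding $\phi^*$ and $g^*$.

We observe $y_{s,t}$ on an $n_1\times n_2$ window for $1-p\le t\le T$, and put $n=n_1n_2$. The usual finite lattice is the special case in which sites in the window give no weight to sites outside it.

Limits are taken as $\min(n_1,n_2)\to\infty$, with $T$ either fixed or growing. The weights, $\theta^*$, the covariates and the error law may change with $n$, provided the constants in the assumptions do not. The results are therefore uniform over these quantities. The letters $c,C$ denote positive constants that depend on neither $n$, $T$ nor $W$.

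## 3 The Model and the Estimating Function

### 3.1 The Model

**Assumption 1.** The parameter space $\Theta$ is compact, and $\theta^*$ lies in a fixed compact subset of its interior. On $\Theta$ we have $\sum_l|\phi_l|\le\rho<1$, all $\lambda_k\neq0$, and $0<\gamma_{11}<\dots<\gamma_{h1}$. On $\Theta$ we also have $\phi_0\ne0$ if $p\ge1$, and $\beta\ne0$ if $h=0$.

**Assumption 2.** The covariates are nonrandom and lie in a compact convex set $\mathcal X\subset\mathbb R^q$ with nonempty interior. We call the array $X=(x_{s,t})$ the *design*.

Write $i=(s,t)\in\mathbb Z^3$, with distances in the maximum norm, and let $(e_i)$ be independent random elements. A variable indexed by $i$ is *$\ell$-local* if it is a function of $\{e_j:|j-i|\le\ell\}$.

**Assumption 3.** For some $r>2$, $\sup_i\|\varepsilon_i\|_r\le C$. For every $\ell>0$ there are $\ell$-local $\varepsilon_i^\ell$ with $\|\varepsilon_i-\varepsilon_i^\ell\|_2\le Ce^{-c\ell}$. One of the following holds for $\boldsymbol\varepsilon_t=(\varepsilon_{s,t})_s$.

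- (A) $p=0$, and the $\boldsymbol\varepsilon_t$ are independent with mean zero.
- (B) $(\boldsymbol\varepsilon_t)$ is Gaussian and stationary in $t$.
- (C) $(\boldsymbol\varepsilon_t)$ is strictly stationary in $t$, and $r>2d$.

Assumption 1 removes the symmetries of the network and makes the model causal for every weight matrix. Random covariates that are independent of the errors are covered by conditioning. In cases B and C the errors need not be centered, so they may include site effects.

We take the causal solution of (1),

$$y=m+\eta,\qquad m=\sum_{k\ge0}\phi^*(L)^kW^kg^*(X),\qquad \eta=\sum_{k\ge0}\phi^*(L)^kW^k\varepsilon .\tag{2}$$

The $k$th operator has absolute row sums at most $\rho^k$ and range $O(k)$. Hence $m$ is bounded, and covariates at distance more than $\ell$ from $i$ change $m_i$ by at most $Ce^{-c\ell}$. Truncating the series shows that $\eta$ satisfies Assumption 3, in the same case as $\varepsilon$.

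### 3.2 Estimating Function

Put $\tilde\phi(L)=\phi(L)$ if $p\geq1$ and $\tilde\phi(L)=1$ if $p=0$. Its constant term $\tilde\phi_0$ is nonzero. For a site $s$ and a trial value $\theta$, form the $d$ observable series

$$u_{1,t}=y_{s,t}-\phi(L)y_{j_1,t}-g_\theta(x_{s,t}),\qquad u_{k,t}=\tilde\phi(L)(y_{j_k,t}-y_{j_1,t}),\quad 2\le k\le d .$$

Let $\bar u_k$ be the same series with $m$ in place of $y$.

Let $\mathcal K$ be the following family of subsets of $\{1,\dots,d\}$: the empty family in case A, all sets of size one or two in case B, and all nonempty sets in case C. With $z^K=\prod_{k\in K}z_k$, define

$$\Gamma(z)=\prod_{k<l}(z_k-z_l)\prod_{K\in\mathcal K}(1-z^K)=\sum_a\Gamma_az_1^{a_1}\cdots z_d^{a_d},\qquad 
\mathcal D_t(u_1,\dots,u_d)=\sum_a\Gamma_a\prod_{k=1}^du_{k,t-a_k}.$$

The polynomial $\Gamma$ is antisymmetric, has degree $T_0-1$ in each variable, and satisfies $\Gamma_{(d-1,\dots,1,0)}=1$. Thus $\mathcal D_t$ is an alternating multilinear form that uses $T_0$ consecutive dates. In case A it is a single determinant. In cases B and C it vanishes whenever one of its arguments is a constant series.

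**Lemma 1.** Let $\bar u$ be any nonrandom $\mathbb R^d$-valued series. Let $(\zeta_t)$ be independent and centered in case A, stationary and Gaussian in case B, and strictly stationary with finite $d$th moments in case C. Then $E\,\mathcal D_t(\bar u+\zeta)=\mathcal D_t(\bar u)$.

*Proof.* By antisymmetry, $\Gamma_a\ne0$ only if the $a_k$ are distinct. In case A the factors of each product are therefore independent, and the claim follows.

For the other cases, suppose that $K\in\mathcal K$ and that a function $f$ satisfies $f(a+\mathbf 1_K)=f(a)$. Writing $\Gamma=(1-z^K)\tilde\Gamma$, we get

$$\sum_a\Gamma_af(a)=\sum_a\tilde\Gamma_a\{f(a)-f(a+\mathbf 1_K)\}=0.\tag{3}$$

Now expand

$$E\prod_k(\bar u+\zeta)_{k,t-a_k}=\sum_{K\subset\{1,\dots,d\}}\ \prod_{k\notin K}\bar u_{k,t-a_k}\;E\prod_{k\in K}\zeta_{k,t-a_k}.$$

By stationarity, the term indexed by $K$ is unchanged when $a$ is replaced by $a+\mathbf 1_K$. In case C, (3) therefore removes every term with $K\neq\emptyset$.

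In case B, Isserlis' formula writes the last expectation as a sum of products of means and covariances, one for each partition of $K$ into singletons and pairs. Each resulting term is unchanged when one block of its partition is shifted, so (3) removes it. ∎

Define $D_{s,t}(\theta)=\mathcal D_t(u_1,\dots,u_d)$. Put $\delta=\phi^*-\phi$ and $\psi=g^*-g_\theta$. Since $m$ solves (1) without errors,

$$\bar u_1=\delta(L)(Wm)_s+\psi(x_s)+\sum_{k\ge2}w_{sj_k}\phi(L)(m_{j_k}-m_{j_1}).$$

The last sum is a linear combination of $\bar u_2,\dots,\bar u_d$. Lemma 1 and alternation give

$$E\,D_{s,t}(\theta)=\mathcal D_t\big(\delta(L)(Wm)_s+\psi(x_s),\ \bar u_2,\dots,\bar u_d\big).\tag{4}$$

In particular, $E\,D_{s,t}(\theta^*)=0$ at every site, whatever the weights are.

For $\theta\ne\theta^*$ the sign of (4) varies between sites, so we average over sites with similar covariates. Fix an integer $R\geq T_0$ that exceeds the radius of $\mathcal N$. The *pattern* $\xi_{s,t}$ lists the $x_{j,t-l}$ with $|j-s|\le R$, where $0\le l<d$ in case A and $0\le l<R$ in cases B and C. Partition the compact space of patterns into finitely many Borel cells, each with nonempty interior and diameter at most $\tau$. Let $H_i$ be the vector that indicates the cell of $\xi_i$.

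Let $I$ be the set of $(s,t)$ such that $T_0\le t\le T$ and the ball of radius $R$ about $s$ lies in the window. Then $N=|I|\asymp nT$. Define

$$G(\theta)=\frac1N\sum_{i\in I}H_iD_i(\theta),\qquad \hat\theta\in\arg\min_{\theta\in\Theta}|G(\theta)|^2 .$$

**Assumption 4.** We have $T\ge T_0$, the constants $R$ and $\tau$ are as in Lemma 4 below, and the patterns $\xi_i$, $i\in I$, are observed. For some $\pi_0>0$ and all large $n$, each cell contains at least $\pi_0N$ of these patterns.

The constants $R$ and $\tau$ depend only on known objects. By the ergodic theorem, the frequency condition holds almost surely for any stationary covariate field that is ergodic under spatial shifts and whose patterns have full support. The law of that field need not be known.

In cases B and C the patterns may contain presample covariates. If these are unavailable, one can start the sum at $t=R$, and the number of periods needed is still bounded.

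## 4 Model Identification

### 4.1 Panels of Length at Least $T_0$

We must rule out that the unknown weights make the terms (4) cancel. Let $B=(I-\phi_0^*W)^{-1}$, and let $B_s=(B_{j_lj_k})_{l,k\le d}$ be its submatrix on $\mathcal N_s$.

**Lemma 2.** For every weight matrix, $\det B_s\ge2^{-d}$, and every entry of $B_s^{-1}\mathbf 1$ is at least $1-\rho$.

*Proof.* Let $f$ be supported on $\mathcal N_s$. Put $v=Bf$, and let $z=B_sf$ be the restriction of $v$ to $\mathcal N_s$. From $v=f+\phi_0^*Wv$ we get $|v_j|\le\rho\|v\|_\infty$ outside $\mathcal N_s$, so $\|v\|_\infty=\|z\|_\infty$. On $\mathcal N_s$ the same equation gives $\|z-f\|_\infty\le\rho\|z\|_\infty$.

Thus $B_s$ is invertible and $\|I-B_s^{-1}\|_\infty\le\rho$, which proves the second claim. The eigenvalues of the real matrix $B_s^{-1}$ lie within $\rho$ of $1$, so its determinant lies in $(0,2^d]$. ∎

The next fact is known (Fukumizu, 1996; Hwang and Ding, 1997). We include the short proof.

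**Lemma 3.** Let $\gamma_1,\gamma_2,\dots$ be finitely many distinct vectors with positive first coordinates. If

$$b_0+x'a_0+\sum_k\{b_kF(x'\gamma_k)+x'a_k\,F'(x'\gamma_k)\}=0\quad\text{on }\mathcal X,$$

then all the $a_k$ and $b_k$ vanish.

*Proof.* By analyticity the identity holds on $\mathbb R^q$. Choose $v$ so that the numbers $|v'\gamma_k|$ are distinct and nonzero, put $x=zv$, and continue to complex $z$. Take the $k$ with the largest $|v'\gamma_k|$. Only its term can be singular at $z=\pi\sqrt{-1}/v'\gamma_k$. The double pole there gives $v'a_k=0$, and then the simple pole gives $b_k=0$. Remove this term and repeat. At the end $b_0=v'a_0=0$. Such directions $v$ are dense. ∎

The main step is to find a covariate pattern at which the sign of (4) does not depend on the weights.

**Lemma 4.** There are $R,\tau,c>0$, depending only on $\Theta$, $\mathcal X$, $\mathcal N$ and the case, with the following property. For any $\theta,\theta^*\in\Theta$ there are a pattern $\xi^\circ$ and a sign $\sigma$ such that

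$$\sigma\,E\,D_{s,t}(\theta)\ge c\,|\theta-\theta^*|$$

for every weight matrix and every design with $|\xi_{s,t}-\xi^\circ|\le\tau$.

*Proof.* By translation, fix $s$ and take $t=d$. Regard the right side of (4) as a function $\mu(\omega,X,W)$, where $\omega=(\theta^*,\phi,\delta,\psi)$. It is linear in $(\delta,\psi)$. Let $\mathcal O$ be the closure of the set of points

$$\Big(\theta^*,\ \phi,\ \frac{\phi^*-\phi}{|\theta-\theta^*|},\ \frac{g^*-g_\theta}{|\theta-\theta^*|}\Big),\qquad\theta\ne\theta^*,$$

with the uniform norm on the last coordinate. It is compact by the Arzelà–Ascoli theorem.

At a point of $\mathcal O$, the pair $(\delta,\psi)$ is either a normalized difference or a derivative of $(\phi,g_\theta)$ in a unit direction. By Lemma 3 and Assumption 1, it cannot happen that $\delta=0$ and $\psi$ is constant. For the same reason $g^*$ is not constant. Hence the set $\mathcal X^\circ$ of interior points where $\nabla g^*\ne0$ is dense in $\mathcal X$.

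By (2), $\mu$ is continuous in $(\omega,X)$ uniformly in $W$, when designs carry the product topology. In case A it involves only the dates $1,\dots,d$. It therefore suffices to find, for each $\omega\in\mathcal O$, one design $X^\circ$ and one sign $\sigma$ with

$$\inf_W\ \sigma\mu(\omega,X^\circ,W)>0.\tag{5}$$

Indeed, (5) persists in a neighborhood of $(\omega,X^\circ)$, and a finite cover of $\mathcal O$ gives common values of $R,\tau,c$.

*Step 1.* Give all sites the same covariate $x_t\in\mathcal X^\circ$ at each date $t$. Since $W\mathbf 1=\mathbf 1$, the mean $m_{j,t}$ depends on neither $j$ nor $W$. Thus $\bar u_2=\dots=\bar u_d=0$, and the first argument in (4) is

$$f_t=Q(L)g^*(x_t)+\psi(x_t),\qquad Q(z)=\frac{\delta(z)}{1-\phi^*(z)} .$$

Take a small $\alpha>0$. For $k=2,\dots,d$, move the single covariate $x_{j_k,k}$ so that $g^*(x_{j_k,k})$ rises by $\alpha^{d+1-k}$. Nothing changes at dates $t\le1$. Earlier perturbations are of smaller order than later ones, so for $2\le k,l\le d$,

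$$\bar u_{l,k}=\alpha^{d+1-k}\{\tilde\phi_0(B_{j_lj_k}-B_{j_1j_k})+O(\alpha)\},\tag{6}$$

uniformly in $W$.

A nonzero term of $\mathcal D_d$ assigns distinct dates to the $d$ series. The series $\bar u_2,\dots,\bar u_d$ must therefore occupy the dates $2,\dots,d$, and the first series is evaluated at a date $t\le1$. Put $P(z)=\sum_{l\ge0}\Gamma_{(d-1+l,\,d-2,\dots,0)}z^l$, so that $P(0)=1$. Then

$$\mu=(P(L)f)_1\,\det(\bar u_{l,k})_{l,k\ge2}
=\alpha^{d(d-1)/2}(P(L)f)_1\big\{\tilde\phi_0^{\,d-1}\det B_s\,(B_s^{-1}\mathbf 1)_1+O(\alpha)\big\}.$$

For the second equality, replace the first column of $B_s$ by $\mathbf 1$, subtract the first row from the others, and use Cramer's rule. By Lemma 2, (5) holds for small $\alpha$ provided that $(P(L)f)_1\ne0$ for some sequence $(x_t)$.

*Step 2.* Suppose instead that, for every sequence,

$$(P(L)f)_1=\sum_{l\ge0}\{(PQ)_l\,g^*(x_{1-l})+P_l\,\psi(x_{1-l})\}=0,$$

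where $P_l$ and $(PQ)_l$ are power series coefficients. Varying one $x_t$ at a time shows that each brace is a constant function.

The term $l=0$ gives $\psi=-\kappa g^*+b$, where $\kappa=Q(0)$ and $b$ is constant. The remaining terms give $PQ=\kappa P$, so $\delta=\kappa(1-\phi^*)$. We have $\kappa\ne0$, since otherwise $\delta=0$ and $\psi$ is constant.

For every design, the first argument in (4) is now

$$\kappa\{(Wm)_s-m_s\}+b .$$

The constant can be dropped. In case A we have $P=1$, which forces $b=0$, and in the other cases $\mathcal D_d$ annihilates constants.

Start from a design that is constant in space and time, with value in $\mathcal X^\circ$. Perturb it as in Step 1, this time for $k=1,\dots,d$. All $d$ series vanish before date $1$, so $\mu$ is their determinant over the dates $1,\dots,d$.

Formula (6) now holds for $k=1$ as well. Since $B_{sj}=\phi_0^*(WB)_{sj}$ for $j\ne s$, the first series at date $k$ equals

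$$\alpha^{d+1-k}\Big\{\kappa(1-\phi_0^*)\sum_lw_{sj_l}B_{j_lj_k}+O(\alpha)\Big\}.$$

The weights sum to one, so elementary operations on the determinant give

$$\mu=\alpha^{d(d+1)/2}\big\{\kappa(1-\phi_0^*)\tilde\phi_0^{\,d-1}\det B_s+O(\alpha)\big\}.$$

Lemma 2 again yields (5). ∎

**Theorem 1.** Under Assumptions 1–4, for all large $n$ we have $EG(\theta^*)=0$ and

$$|EG(\theta)|\ge c\,|\theta-\theta^*|\qquad(\theta\in\Theta).$$

In particular, $\theta^*$ is globally identified.

*Proof.* The first claim follows from (4). For the second, take the coordinate of $G$ that belongs to the cell containing $\xi^\circ$. It is a sum of at least $\pi_0N$ terms divided by $N$, and each term satisfies the inequality of Lemma 4 with the same sign. ∎

### 4.2 Shorter Panels

Consider case A, and let $\theta^*$ be an interior point of $\Theta$ with $\phi_0^*\ne0$. The *reference model* has parameter $\theta^*$, equal weights $1/d$ on all of $\mathbb Z^2$, and independent $N(0,1)$ errors.

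**Theorem 2.**

(a) Let $\tau'>0$. Every design can be changed by at most $\tau'$ at each $(s,t)$ so that the following holds. A second model satisfying Assumptions 1–3, with a different value of $\phi_0$, gives $(Y_1,\dots,Y_{d-1})$ the same law as the reference model on the whole lattice.

(b) Let the covariates be drawn i.i.d., and suppose that $g^*(x_{s,t})$ has a bounded density. For almost every design there are $c>0$ and a sequence of second models satisfying Assumptions 1–3 with the following property. For infinitely many $n$, every estimator of $\phi_0$ based on $d-1$ periods errs by at least $cn^{-1/3}$, with probability at least $1/4$, under one of the two models.

*Proof.* Let $W$ be the equal weight matrix and $A=I-\phi_0^*W$. Let $V$ be a real matrix with row sums one, supported on the sets $\mathcal N_s$, with entries bounded by $\bar v$. For $\kappa>0$ put

$$\phi_0^\dagger=\phi_0^*+\kappa(1-\phi_0^*),\qquad W^\dagger=\frac{(1-\kappa)\phi_0^*W+\kappa V}{\phi_0^\dagger},\qquad g^\dagger=(1-\kappa)g^*,$$

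and let $A^\dagger=I-\phi_0^\dagger W^\dagger$ and $\varepsilon^\dagger=A^\dagger A^{-1}\varepsilon$. The function $g^\dagger$ is the network obtained by rescaling $\beta$ and $\lambda$. If $\kappa\bar v$ is below a small constant, then $W^\dagger$ is a weight matrix and Assumptions 1–3 hold.

Both models have the same noise part $A^{-1}\varepsilon$. Since $A^\dagger=(1-\kappa)A+\kappa(I-V)$, their means satisfy

$$m^\dagger-m=-\kappa(A^\dagger)^{-1}(I-V)m.\tag{7}$$

Regard $m_j=(m_{j,1},\dots,m_{j,d-1})'$ as a vector, and form the square matrix

$$\Delta_s=(m_{j_2}-m_{j_1},\dots,m_{j_d}-m_{j_1}).$$

If $\Delta_s$ is invertible, then $m_s$ is an affine combination of $m_{j_1},\dots,m_{j_d}$, with coefficients bounded by $C(1+\|\Delta_s^{-1}\|)$. Using these coefficients as row $s$ of $V$ makes row $s$ of $(I-V)m$ vanish at the dates $1,\dots,d-1$.

(a) By (7), it suffices to arrange that $\sup_s\|\Delta_s^{-1}\|<\infty$. First move every covariate to a fixed finite $\tau'/2$-net contained in $\mathcal X^\circ$. There is $\alpha>0$ such that, at each net point, any change of $g^*$ of size at most $\alpha$ can be produced by a further move of at most $\tau'/2$.

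Choose a prime $M$ and a periodic labeling $j\mapsto a_j\in\mathbb Z/M\mathbb Z$ that is injective on every $\mathcal N_s$. Put $\nu=\alpha/(2M)$. Change each coordinate of each $m_j$ by at most $M\nu$ so that

$$m_j/\nu\in\mathbb Z^{d-1},\qquad m_j/\nu\equiv(a_j,a_j^2,\dots,a_j^{d-1})'\pmod M .$$

This changes $Am$ by at most $\alpha$, so the new array is the mean of an admissible design. Modulo $M$, the integer $\nu^{1-d}\det\Delta_s$ is a nonzero Vandermonde determinant. Hence $|\det\Delta_s|\ge\nu^{d-1}$ for all $s$. The entries of $\Delta_s$ are bounded, so the inverses are uniformly bounded.

(b) The rows of $\Delta_s$ belong to different dates, so they are independent. The vector $(m_{j,t})_{j\in\mathcal N_s}$ equals $B_s(g^*(x_{j,t}))_{j\in\mathcal N_s}$ plus an independent vector. By Lemma 2 it has a bounded density with bounded support, and so does each row of $\Delta_s$.

Each row therefore lies within $b$ of the span of the others with probability at most $Cb$. The squared Frobenius norm of $\Delta_s^{-1}$ is the sum of the inverse squares of these distances. Call $s$ *bad* if $\|\Delta_s^{-1}\|>n^{1/3}$. This has probability at most $Cn^{-1/3}$.

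Use the row of $W$ as the row of $V$ at bad sites, and the affine coefficients at all other sites. Take $\kappa=an^{-1/3}$ with $a$ small. By (7),

$$|m_s^\dagger-m_s|^2\le C\kappa^2\sum_je^{-c|s-j|}\,1\{j\text{ is bad}\}.$$

The matrix $W$ is doubly stochastic, so $\|A\|_2\le2$ and the common covariance matrix of the data is at least $I/4$. The Kullback–Leibler divergence between the two laws is thus at most $Ca^2U_n$, where

$$U_n=n^{-2/3}\sum_{s\text{ in the window}}\ \sum_je^{-c|s-j|}\,1\{j\text{ is bad}\}.$$

The expectation of $U_n$ over the design is bounded. By Fatou's lemma, $\liminf U_n<\infty$ almost surely. For small $a$, Pinsker's inequality then bounds the total variation distance by $1/2$ for infinitely many $n$. Since $|\phi_0^\dagger-\phi_0^*|\ge(1-\rho)an^{-1/3}$, the two-point testing bound completes the proof. ∎

Apply part (a) to an i.i.d. design with full support. The cells have interior points, so for small $\tau'$ the new design still satisfies Assumption 4 with $T=d$. On this design, one additional period takes $\phi_0$ from unidentified to root-$n$ estimable. The second model has spatially correlated errors, as case A permits. The proof of (a) also works when both models have no errors at all.

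We turn to cases B and C. At $\theta^*$, the $T\times d$ matrix $u$ of one site is a matrix with linearly dependent columns plus stationary noise. Let $\mathcal E$ be the class of stationary Gaussian $\mathbb R^d$-valued series in case B. In case C let it be the class of strictly stationary series with all exponential moments finite.

Call a measurable function $\Phi$ of a $T\times d$ matrix a *moment function* if it has at most exponential growth and

$$E\,\Phi(\bar u+\zeta)=0\quad\text{for all }\zeta\in\mathcal E\text{ and all }\bar u\text{ with linearly dependent columns}.$$

**Theorem 3.** In cases B and C, a moment function that is not zero almost everywhere exists if and only if $T\ge T_0$.

*Proof.* If $T\ge T_0$, take $\mathcal D_T$ and use Lemma 1. Conversely, suppose that $\Phi$ is such a function and $T<T_0$.

*Reduction to a polynomial.* The class $\mathcal E$ is closed under scaling and independent sums. Hence $\Phi_1(u)=E\,\Phi(u+\zeta_0)$, with $\zeta_0$ standard normal, is a moment function. It is analytic, its derivatives have at most exponential growth, and it is nonzero by completeness of the normal location family.

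Differentiating $E\,\Phi_1(a\bar u+a\zeta)=0$ at $a=0$ shows that each homogeneous Taylor part of $\Phi_1$ is a moment function. The same argument applies to any polynomial moment function. So we may choose a nonzero homogeneous polynomial moment function $P$ of least degree $k$.

Taking $\zeta=0$ shows that $P$ vanishes on matrices with dependent columns. In particular, each of its monomials involves every column, so $k\ge d$. For $\zeta\in\mathcal E$, the polynomial $E\,P(u+\zeta)-P(u)$ is a moment function of degree less than $k$. Therefore

$$E\,P(u+\zeta)=P(u)\quad\text{for all }u.\tag{8}$$

*Divisibility.* Let $\tilde P$ be the symmetric $k$-linear form of $P$, extended to complex arguments. Scaling and polarization in (8) give

$$E\,\tilde P(\zeta^1,\dots,\zeta^j,u^{j+1},\dots,u^k)=0\tag{9}$$

for bounded, jointly stationary $\zeta^1,\dots,\zeta^j$ and arbitrary $u^{j+1},\dots,u^k$. In case C this holds for $1\le j\le k$. In case B it holds for $j=1,2$, because a Gaussian series can match the first two moments.

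For $v_1,\dots,v_k\in\mathbb R^d$ and $\mathbf z_l=(1,z_l,\dots,z_l^{T-1})'$, put

$$\chi(z;v)=\tilde P(\mathbf z_1v_1',\dots,\mathbf z_kv_k').$$

Let $z_1,\dots,z_j$ be roots of unity with product one, and let $U$ be uniform modulo their common order. The series $\zeta_t^l=z_l^{\,t-1+U}v_l$ are jointly stationary, so (9) gives $\chi(z;v)=0$. A Laurent polynomial that vanishes at all tuples of roots of unity is zero. Thus $\chi$ vanishes on the whole hypersurface $z_1\cdots z_j=1$.

By symmetry, $\chi$ is divisible by $1-z^K$ for every nonempty $K\subset\{1,\dots,k\}$, with $|K|\le2$ in case B. These are distinct irreducible polynomials, so their product $\Pi$ divides $\chi$. The polynomial $\Pi$ is symmetric. Its degree in each variable is $k$ in case B and $2^{k-1}$ in case C, which is at least $T_0-d$.

*Conclusion.* Since $T<T_0$, the quotient $\chi/\Pi$ has degree at most $d-2$ in each $z_l$. It is multilinear in the $v_l$ and symmetric in the pairs $(z_l,v_l)$. It therefore arises, in the same way as $\chi$, from a symmetric $k$-linear form $\tilde P_1$ on $(d-1)\times d$ matrices.

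The polynomial $P$ vanishes on the linear space of matrices whose rows lie in a given hyperplane. Hence $\chi$, and so $\chi/\Pi$, vanishes whenever $v_1,\dots,v_k$ lie in a hyperplane. The rows of every $(d-1)\times d$ matrix $u$ lie in a hyperplane, so $\tilde P_1(u,\dots,u)=0$ for all such $u$. Thus $\tilde P_1=0$, $\chi=0$ and $P=0$, a contradiction. ∎

Theorem 3 concerns moment conditions that use one site's equation and the stationarity of the noise. Unlike Theorem 2, it is not a lower bound for all estimators. We leave open whether a method that uses more of the model can work with fewer periods in cases B and C.

## 5 Asymptotic Results

Expanding the products in $\mathcal D_t$ gives

$$D_i(\theta)=b_i(\theta)'Z_i .$$

Here $Z_i$ is a vector of fixed length whose entries are products of at most $d$ observations within a bounded distance of $i$. The vectors $b_i(\theta)$ are nonrandom. They are uniformly bounded, together with their first two derivatives, on the convex hull of $\Theta$. The remaining arguments are of the usual near-epoch type (see Jenish and Prucha, 2012).

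### 5.1 Consistency Results

**Lemma 5.** Under Assumptions 1–3, $\sup_i\|Z_i\|_2\le C$. For each $\ell>0$ there are $\ell$-local $Z_i^\ell$ with

$$|Z_i^\ell|\le Ce^{\ell},\qquad\|Z_i-Z_i^\ell\|_2\le Ce^{-c\ell}.$$

Moreover, $|\operatorname{Cov}(Z_i,Z_j)|\le Ce^{-c|i-j|}$.

*Proof.* Each entry $z$ of $Z_i$ is bounded in $L^{r'}$ for some $r'>2$. In case A this holds because its factors have distinct dates and are independent. In the other cases it follows from Hölder's inequality.

Replace each factor by a local approximation, so that the product $z^\ell$ is $\ell$-local. Telescoping and Hölder's inequality give $E|z-z^\ell|^{2/d}\le Ce^{-c\ell}$. Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$, where $M\geq1$. Then

$$E\,|z-[z^\ell]_M|^2\le CM^{2-r'}+CM^2e^{-c\ell}.$$

Taking $M=e^{c'\ell}$ with $c'=\min(1,c/4)$ gives the required $Z_i^\ell$. For $i\neq j$ and $\ell=|i-j|/3$, the vectors $Z_i^\ell$ and $Z_j^\ell$ are independent, which gives the covariance bound. ∎

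**Theorem 4.** Under Assumptions 1–4, $\hat\theta-\theta^*\to0$ in probability.

*Proof.* Let $\dot G$ be the Jacobian of $G$. By Lemma 5, the entries of $G(\theta)$ and $\dot G(\theta)$ have variance $O(1/N)$. Both functions are Lipschitz in $\theta$, with constant at most $CN^{-1}\sum_i|Z_i|$, and this constant has bounded expectation. A finite net argument gives

$$\sup_\theta|G-EG|+\sup_\theta|\dot G-E\dot G|\to0\quad\text{in probability}.\tag{10}$$

By Theorem 1 and the definition of $\hat\theta$,

$$c\,|\hat\theta-\theta^*|\le|G(\hat\theta)|+o_p(1)\le|G(\theta^*)|+o_p(1)=o_p(1).\qquad∎$$

### 5.2 Asymptotic Distribution

Put $J=E\dot G(\theta^*)$. Letting $\theta\to\theta^*$ in Theorem 1 gives $|Jv|\ge c|v|$ for all $v$, so no rank assumption is needed. Define

$$S_i=(J'J)^{-1}J'H_iD_i(\theta^*),\qquad\Omega_n=\frac1N\sum_{i,j\in I}E\,S_iS_j' .$$

Let $\hat S_i$ be the same expression with $\hat\theta$ and $\dot G(\hat\theta)$ in place of $\theta^*$ and $J$, and put

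$$\hat\Omega=\frac1N\sum_{i,j\in I:\ |i-j|\le\ln N}\hat S_i\hat S_j' .$$

**Theorem 5.** Under Assumptions 1–4, the matrices $\Omega_n$ are bounded, and $\hat\Omega-\Omega_n\to0$ in probability. Along every subsequence on which $\Omega_n\to\Omega$,

$$\sqrt N(\hat\theta-\theta^*)\xrightarrow{d}\mathrm{Normal}(0,\Omega).$$

Hence $\hat\theta-\theta^*=O_p((nT)^{-1/2})$, uniformly over all weight matrices. If the eigenvalues of $\Omega_n$ are bounded away from zero, then $\sqrt N\,\hat\Omega^{-1/2}(\hat\theta-\theta^*)$ is asymptotically standard normal.

*Proof.* With probability tending to one, $\hat\theta$ is interior, so $\dot G(\hat\theta)'G(\hat\theta)=0$. By (10) and Theorem 4,

$$\dot G(\hat\theta)=J+o_p(1),\qquad G(\hat\theta)=G(\theta^*)+(J+o_p(1))(\hat\theta-\theta^*).$$

Since $G(\theta^*)=O_p(N^{-1/2})$, it follows that

$$\sqrt N(\hat\theta-\theta^*)=-N^{-1/2}\sum_{i\in I}S_i+o_p(1).\tag{11}$$

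We can write $S_i=M_iZ_i$ with bounded nonrandom matrices $M_i$, and $ES_i=0$ for every $i$ by (4). Lemma 5 shows that $\Omega_n$ is bounded.

*Normal limit.* Fix $\ell$ and consider $N^{-1/2}\sum_iM_i(Z_i^\ell-EZ_i^\ell)$. Its summands are bounded and have a bounded range of dependence, so its cumulants of order $k\ge3$ are $O(N^{1-k/2})$. Its characteristic function therefore differs by $o(1)$ from that of the normal law with the same covariance.

It remains to control the remainders $Z_i-Z_i^\ell$. If $|i-j|\le3\ell$, their covariance is at most $Ce^{-c\ell}$. If $|i-j|>3\ell$, approximation at radius $|i-j|/3$ bounds it by $Ce^{-c|i-j|}$. The normalized sum of the remainders thus has variance at most

$$C\ell^3e^{-c\ell}+C\sum_{j\in\mathbb Z^3,\ |j|>3\ell}e^{-c|j|}.$$

This tends to zero as $\ell\to\infty$, uniformly in $n$. Together with (11), it proves the normal limit.

*Covariance estimator.* We now have $\hat\theta-\theta^*=O_p(N^{-1/2})$, and hence $\dot G(\hat\theta)-J=O_p(N^{-1/2})$. So $|\hat S_i-S_i|\le O_p(N^{-1/2})|Z_i|$, with a factor common to all $i$. Replacing $\hat S_i$ by $S_i$ changes $\hat\Omega$ by $O_p(N^{-1/2}\ln^3N)$.

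Call the resulting matrix $\tilde\Omega$. Since each $S_i$ is centered, the covariance bound gives $E\tilde\Omega-\Omega_n\to0$. Now replace $Z_i$ by $Z_i^\ell$ in $\tilde\Omega$, with $\ell=(\ln N)/8$. The change is $O(N^{-c}\ln^3N)$ in $L^1$.

The new matrix is an average of $N$ terms bounded by $CN^{1/4}\ln^3N$, which are independent at distances beyond $C\ln N$. Its entries have variance $O(N^{-1/2}\ln^9N)$. Hence $\tilde\Omega-E\tilde\Omega\to0$ in probability.

The last two assertions follow by passing to subsequences, since the sequence of weight matrices was arbitrary. ∎

## 6 Numerical Illustration

An exact calculation shows what equal weights can cost. Take the static linear model with one centered i.i.d. covariate of unit variance. Tile the lattice by horizontal dominoes, and let each site give all its weight to its partner. Then $B=(I+\phi_0W)/(1-\phi_0^2)$.

Suppose the model is fitted with the equal weight queen matrix $\bar W$ and the usual instruments $x$ and $\bar Wx$. Each queen neighborhood contains two whole dominoes. Therefore

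$$E\,(\bar Wx)_sx_s=0,\qquad E\,(\bar Wx)_sy_s=\frac{\beta\phi_0}{8(1-\phi_0^2)},\qquad E\,(\bar Wx)_s(\bar Wy)_s=\frac{\beta(8+4\phi_0)}{64(1-\phi_0^2)} .$$

The estimate of $\phi_0$ converges to $\phi_0/(1+\phi_0/2)$. For the value $\phi_0=0.6$ used in the simulations of Wang and Andrews (2019), the limit is $0.46$, however many periods are observed. Under Assumptions 1–4, the estimator $\hat\theta$ is root-$n$ consistent in this example with eight periods.

For the standard neighborhoods, the values of $T_0$ are as follows.

| Neighborhood | Case A | Case B | Case C |
|---|---|---|---|
| Two neighbors ($d=2$) | 2 | 4 | 4 |
| Rook ($d=4$) | 4 | 8 | 12 |
| Queen ($d=8$) | 8 | 16 | 136 |

Our results concern identification and rates. We have not studied efficiency or finite-sample behavior, and the constants $R$ and $\tau$ are not explicit. Case A covers $t$ errors with more than two degrees of freedom. Case C needs more than $2d$ moments, so it covers Laplace errors but not $t$ errors with few degrees of freedom.
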